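\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
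\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argminop}{\operatorname*{arg\,min}}

\title{Minimax Change-Point Detection and Localization\\via Degree-Three Density Projection of Growing Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in a density on $[-1,1]^d$ that is visible to cubic polynomials is a jump in a symmetric order-three tensor. Zhang and Chen recover orthogonally decomposable jumps of rank $r$, Frobenius size $\kappa$ and spacing $\Delta$ when
$\Delta\kappa^2\gtrsim r(d+\log n)+\kappa\sqrt r\,(d+\log n)^{3/2}$.
We show that the exact order of the threshold, at error probability $\delta$, is
\[
 \Delta\kappa^2\asymp\min\Bigl\{rd,\ \sqrt{d^3\log\tfrac{n}{\Delta\delta}}\Bigr\}+\log\tfrac{n}{\Delta\delta}.
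\]
One procedure attains it without knowing $r$, $\kappa$ or $\Delta$. It needs no orthogonal decomposition, and a second-moment bound replaces the bounded density.

We also determine the minimax localization error. Above the detection threshold it is of order $d^3/(\Delta\kappa^4)$ when $\Delta\kappa^2\le c\,rd$ and of order $\kappa^{-2}$ when $\Delta\kappa^2\ge C\,rd$. A constant-factor increase in spacing can therefore reduce the error by a power of $d$. The lower bounds hold for every rank up to $d+1$ and every $\kappa$ below a numerical constant, with densities between $1/2$ and $3/2$ and exactly orthogonally decomposable jumps. They rest on a bounded lifting of cubic polynomials and on second-order concentration over the rotation group. The low-rank part of the procedure takes exponential time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Skewness and three-way interactions can shift without leaving a trace in the first two moments. To detect such shifts, \citet{zhang2026} encode the degree-three Legendre projection of a density on $[-1,1]^d$ as a symmetric tensor and scan a low-rank score of its CUSUM. Their main result (Theorem~5.2 there) recovers all changes with probability $1-\delta$ if the densities are bounded, the jumps are orthogonally decomposable (odeco) of rank at most $r$, and
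\begin{equation}
 \Delta\kappa^2\gtrsim r\{d+\log(n/\delta)\}+\kappa\sqrt r\,\{d+\log(n/\delta)\}^{3/2}.
 \label{eq:old}
\end{equation}
Here $\kappa$ is the smallest jump and $\Delta$ the smallest spacing. Their algorithm is given the rank and a base scale below $\Delta$. Their lower bound involves a single coordinate, so it does not say which powers of $d$ and $r$ are needed.

We answer that question up to numerical constants. Condition \eqref{eq:old} can be weakened at both ends of the rank scale. Take $\kappa$, $\delta$ and $n/\Delta$ to be fixed. At rank one, \eqref{eq:old} asks for spacing $d^{3/2}$, whereas $d$ is necessary and sufficient. At rank $d$ it asks for $d^2$, whereas $d^{3/2}$ is necessary and sufficient. Table~\ref{tab:rates} shows the resulting regimes.

\begin{table}[h]
\centering
\small
\caption{Minimax behavior for odeco jumps of rank at most $r$, with $n/\Delta$ and the confidence level fixed. The symbol $\ll$ hides only a numerical factor. The middle regime occurs for $r\gg\sqrt d$.}
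\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Signal strength & Detection & Localization error\\
\midrule
$\Delta\kappa^2\ll\min\{rd,d^{3/2}\}$ & impossible & at least of order $\Delta$\\
$d^{3/2}\ll\Delta\kappa^2\ll rd$ & possible & $d^3/(\Delta\kappa^4)$\\
$rd\ll\Delta\kappa^2$ & possible & $\kappa^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Our upper bound compares clipped scalar means along candidate tensor directions. Some candidates come from nets of low-rank tensors. The others are subset sums of block means from a pilot sample. One of these sums is as well aligned with the jump as a Gaussian sample mean would be, although only second moments are assumed.

The lower bound is the harder part. One would like to perturb the uniform density by the cubic polynomial of a random odeco tensor. That polynomial has supremum growing with $d$, and truncating it destroys the odeco structure. We instead construct bounded functions with exactly the prescribed projection, and prove that their overlaps obey a Gaussian-type exponential moment bound at scale $d^{-3/2}$.

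\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{A weaker condition for multiple changes.} Theorem~\ref{thm:multiple} replaces \eqref{eq:old} by the threshold in the abstract. It treats each change with its own size, spacing and rank, and it covers arbitrary jumps.
\item \textbf{Two localization rates.} Theorem~\ref{thm:refine} attains both rates in Table~\ref{tab:rates} adaptively, with exponential tails and no separate pilot or anchor hypotheses.
\item \textbf{Matching lower bounds at every odeco rank.} Theorems~\ref{thm:lower-detect} and~\ref{thm:lower-local} show that the threshold, both localization rates, and the position $\Delta\kappa^2\asymp rd$ of the transition between them are optimal. No logarithmic factor is lost.
\end{enumerate}

\paragraph{Related work.}
The representation, the model, and the idea of learning a tensor direction on separate data come from \citet{zhang2026}. The closest later work is \citet{luo2026}, who treat raw moment tensors of any fixed order for mixing sub-Gaussian series, with jumps measured in injective norm. At order three under independence, their detection condition has the form \eqref{eq:old} with $r=1$, and their $\kappa^{-2}$ rate assumes $\Delta\kappa^2/\{d(d+\log n)\}\to\infty$; Remark~\ref{rem:other} weakens both in that case. For moment-tensor estimation, \citet{tang2026} and \citet{oliveira2026} remove the $d^{3/2}/N$ term by directional truncation or trimming. The former also prove an order-$d$ testing lower bound, and they use bounded perturbations with an exactly prescribed rank-one tensor. These papers anticipate the rank-one end of our threshold. Our clipping and blocking follow \citet{catoni2012} and \citet{lugosi2019}.

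For unstructured Gaussian mean changes, dense detection rates were found by \citet{liu2021} and \citet{pilliat2023}; \citet{li2023} study heavy tails. The energy of a change is used as in \citet{verzelen2023}. Our aggregation of local tests is standard \citep{baranowski2019,kovacs2023,pilliat2023}. A localization upper bound of the form dimension$/(n\kappa^4)$ for one mean shift appears in \citet{wang2023}, and \citet{pilliat2023} raise the question of optimal localization above the detection threshold. Lower bounds for Gaussian spiked tensors are given by \citet{perry2020} at rank one and by \citet{chen2021} for $o(d^{1/4})$ spikes at order three. To our knowledge, the threshold across all odeco ranks, its bounded-density lower bound, and the localization transition are new.

\section{The degree-three projection and the change-point model}
\label{sec:model}

Throughout, $c$ and $C$ are positive numerical constants that may change between occurrences, and $0<\delta\le1/4$.

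\subsection{The Legendre feature tensor}
We recall the construction of \citet{zhang2026}. Let $\mu$ be the uniform law on $[-1,1]^d$ and $p=d+1$. Let $\phi_0=1$, $\phi_1(t)=\sqrt3\,t,\ldots$ be the orthonormal Legendre polynomials and $\psi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$. Tensors are indexed by $\{0,\ldots,d\}^3$. For $|\alpha|\le3$, let $E_\alpha$ be the tensor of Frobenius norm one that is a positive constant on the triples containing each $j\ge1$ exactly $\alpha_j$ times, and zero elsewhere. These tensors form an orthonormal basis of $\Sym^3(\R^p)$, whose dimension is $M=\binom{d+3}{3}\le p^3$. Set
\[
 H_3(x)=\sum_{|\alpha|\le3}\psi_\alpha(x)E_\alpha,\qquad
 Q_V(x)=\ip{H_3(x)}{V},\qquad A(f)=\int H_3f\,d\mu .
\]
Then $V\mapsto Q_V$ is an isometry onto the polynomials of degree at most three in $L^2(\mu)$. If $P_j$ denotes orthogonal projection onto degree at most $j$, then $P_3f=Q_{A(f)}$. Every polynomial $Q$ of degree at most three satisfies
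\begin{equation}
 \|Q\|_q\le Cq^{3/2}\|Q\|_2,\qquad q\ge2,
 \label{eq:hyper}
\end{equation}
both under $\mu$ (\citealp[Lemma~C.1]{zhang2026}, from \citealp{mossel2010}) and under the uniform law on $\{-1,1\}^d$ \citep[Chapter~9]{odonnell2014}.

The \emph{rank} of $D\in\Sym^3(\R^p)$ is the least $r$ such that $D=\sum_{j\le r}a_j^{\otimes3}$ with $a_j\in\R^p$. It is at most $M$, because cubes span the space. The tensor is \emph{odeco} if the $a_j$ can be taken mutually orthogonal.

\subsection{Piecewise distribution model}
The observations $X_1,\ldots,X_n$ are independent. For $0=\eta_0<\eta_1<\cdots<\eta_{K+1}=n$, those with index in $(\eta_k,\eta_{k+1}]$ have density $f_k$ relative to $\mu$. The jumps $D_k=A(f_k)-A(f_{k-1})$, $1\le k\le K$, are nonzero. Let $r_k$ be the rank of $D_k$, and put
\[
 \kappa_k=\|D_k\|_\F,\qquad
 \Delta_k=\min\{\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k\},\qquad
 \rho_k=\log\frac{n}{\Delta_k\delta}.
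\]

\begin{assumption}[Second moments]
\label{ass:main}
For a known $\nu$, every segment satisfies $\E_{f_k}Q_V(X)^2\le\nu^2\|V\|_\F^2$ for all $V\in\Sym^3(\R^p)$.
\end{assumption}

This gives $\|A(f_k)\|_\F\le\nu$ and $\kappa_k\le2\nu$. If $f_k\le L$, as in \citet{zhang2026}, one may take $\nu^2=L$. One may also take $\nu^2=C\log^3(eL)$, by using $\|Q\|_{L^2(f_k)}\le L^{1/q}\|Q\|_{L^q(\mu)}$ and \eqref{eq:hyper} with $q=2\log(eL)$.

The energy of a change and the rate function are
\begin{equation}
 \cE_k=\frac{\Delta_k\kappa_k^2}{\nu^2},\qquad
 \Psi(r,\rho)=\min\{rp,\sqrt{p^3\rho}\}+\rho .
 \label{eq:psi}
\end{equation}

\section{Candidate directions and clipped scores}
\label{sec:score}

Fix $\rho\ge1$ and two independent i.i.d.\ samples, each of size $2m$, from densities $f^-$ and $f^+$ that satisfy Assumption~\ref{ass:main}. Write $A^\pm=A(f^\pm)$, $D=A^+-A^-$, $\kappa=\|D\|_\F$ and $\cE=m\kappa^2/\nu^2$. Each sample is divided into a pilot half and a test half. A \emph{candidate} is a pair $(V,\ell)$ consisting of a unit tensor and a cost.

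\subsection{Rank nets}
\begin{lemma}[A net for each rank]
\label{lem:net}
For each $r\le M$ there is a set $\cN_r$ of at most $e^{8rp}$ unit tensors such that $\max_{V\in\cN_r}\ip TV\ge\|T\|_\F/2$ for every $T$ of rank at most $r$.
\end{lemma}
Each element of $\cN_r$ is a candidate with cost $9rp$.

\subsection{The pilot list}
Let $B=\lceil8\rho\rceil$. If $m<B$, the list $\cL$ is empty. Otherwise, take $B$ disjoint blocks of size $\lfloor m/B\rfloor$ in each pilot half. Let $\widehat D_j$ be the mean of $H_3$ over the $j$th block from $f^+$ minus its mean over the $j$th block from $f^-$. The list $\cL$ consists of all nonzero sums $\sum_{j\in S}\widehat D_j$, $S\subset\{1,\ldots,B\}$, scaled to unit norm. Each is a candidate with cost $B$. Over all candidates,
\begin{equation}
 \sum e^{-\ell}\le\sum_{r\ge1}e^{-rp}+(2/e)^B\le2 .
 \label{eq:kraft}
\end{equation}

\subsection{The score}
Write $[t]_\tau=\max\{-\tau,\min\{t,\tau\}\}$ and $\eps_\ell=\nu\sqrt{(\ell+\rho)/m}$. Let $\widehat\theta^\pm(V,\ell)$ be the average of $[Q_V(X)]_{\nu^2/\eps_\ell}$ over the test half from $f^\pm$. Define
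\begin{equation}
 \widehat S=\max_{(V,\ell)}\bigl\{\widehat\theta^+(V,\ell)-\widehat\theta^-(V,\ell)-12\eps_\ell\bigr\}.
 \label{eq:score}
\end{equation}
At a maximizing candidate, record the direction $\widehat V$, the gap $\widehat\gamma=\widehat\theta^+-\widehat\theta^-\ge\widehat S$, and the midpoint $\widehat b=(\widehat\theta^++\widehat\theta^-)/2$.

\section{Deviation inequalities}
\label{sec:deviation}

\subsection{Alignment of the pilot list}
\begin{lemma}[A well-aligned subset sum]
\label{lem:list}
If $\cE\ge192B$, then with probability at least $1-e^{-\rho}$ some $V\in\cL$ satisfies
\[
 \ip DV\ge\frac{\kappa}{21\sqrt{1+p^3/\cE}} .
\]
\end{lemma}
The good subset depends on $D$ and need not be identified. Trying all subsets costs only $B\asymp\rho$, the same order as the confidence term already present in $\eps_\ell$.

\subsection{Validity and power of the score}
\begin{proposition}[Two-sample guarantee]
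\label{prop:score}
Let $r$ be the rank of $D$. With probability at least $1-9e^{-\rho}$ the following hold together.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item If $\widehat S>0$, then $\ip{A^-}{\widehat V}\le\widehat b-\widehat\gamma/4$ and $\ip{A^+}{\widehat V}\ge\widehat b+\widehat\gamma/4$. In particular, $D\ne0$.
\item If $\cE\ge C(rp+\rho)$, then $\widehat S\ge\kappa/4$.
\item If $\cE\ge C(\sqrt{p^3\rho}+\rho)$, then $\widehat S\ge\kappa/(42\sqrt{1+p^3/\cE})$.
\end{enumerate}
\end{proposition}
A positive score thus detects a change and also supplies a direction and a level that separate the two means. The proofs for Sections~\ref{sec:score} and~\ref{sec:deviation} are in Appendix~\ref{app:score}.

\section{Multiple change points}
\label{sec:multiple}

\subsection{Dyadic windows}
For $m=1,2,4,\ldots$, a \emph{window} at scale $m$ is an interval $(s,s+12m]\subset(0,n]$ with $s$ a multiple of $4m$. Its first and last thirds each hold $2m$ observations of odd index. Compute \eqref{eq:score} from these two samples with
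\begin{equation}
 \rho=\rho(m):=\log\frac{2n^2}{m^2\delta},
 \label{eq:rho-m}
\end{equation}
and call the window \emph{active} if $\widehat S>0$. We say that $(s,e]$ \emph{contains} the change $\eta$ if $s<\eta<e$.

\begin{algorithm}[h]
\caption{Window selection, with inputs $\nu$ and $\delta$}
\label{alg:select}
\begin{algorithmic}[1]
\State List the active windows in order of nondecreasing length.
\State Go through the list, keeping each window that is disjoint from all those already kept.
\State \Return the kept windows $(s_k,e_k]$, $1\le k\le\widehat K$, from left to right.
\end{algorithmic}
\end{algorithm}

\subsection{The detection theorem}
\begin{theorem}[Adaptive multiple-change detection]
\label{thm:multiple}
There is a numerical $C_1$ such that, under Assumption~\ref{ass:main}, the following holds with probability at least $1-\delta/4$. Every window returned by Algorithm~\ref{alg:select} contains a change. Every change with
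\begin{equation}
 \Delta_k\kappa_k^2\ge C_1\nu^2\Bigl(\min\bigl\{r_kp,\sqrt{p^3\rho_k}\bigr\}+\rho_k\Bigr)
 \label{eq:snr}
\end{equation}
is contained in exactly one returned window, which has length at most $\Delta_k/4$ and contains no other change. In particular, $\widehat K=K$ if all changes satisfy \eqref{eq:snr}.
\end{theorem}
The first term of \eqref{eq:old} alone, with a suitable constant, implies \eqref{eq:snr} for every $k$. Changes that fail \eqref{eq:snr} do not obstruct the detection of the others.

\section{Held-out refinement and minimax localization}
\label{sec:refine}

\subsection{Localization by a clipped random walk}
The observations of even index are still unused. Put $e_0=0$ and $s_{\widehat K+1}=n$. Let $m_k$ be the largest integer such that each of the gaps $(e_{k-1},s_k]$ and $(e_k,s_{k+1}]$ holds at least $2m_k$ even indices. Compute the score from the first $2m_k$ even observations of each gap, with $\rho=\rho(m_k)$. This yields $\widehat S_k,\widehat V_k,\widehat\gamma_k,\widehat b_k$. Define
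\begin{equation}
 \widetilde\eta_k\in\argminop_{s_k\le t\le e_k}\ \sum_{\substack{s_k<i\le t\\ i\text{ even}}}
 \bigl[Q_{\widehat V_k}(X_i)-\widehat b_k\bigr]_{\tau_k},
 \qquad\tau_k=\frac{40\nu^2}{\widehat\gamma_k}.
 \label{eq:refine}
\end{equation}
If $m_k=0$ or $\widehat S_k\le0$, use the midpoint of the window instead.

\begin{theorem}[Refined localization]
\label{thm:refine}
Suppose that Assumption~\ref{ass:main} holds and that every change satisfies \eqref{eq:snr}. Let
\begin{equation}
 R_k=\frac{\nu^2}{\kappa_k^2}\times
 \begin{cases}
 1,&\cE_k\ge C_1r_kp,\\
 1+p^3/\cE_k,&\cE_k<C_1r_kp.
 \end{cases}
 \label{eq:Rk}
\end{equation}
There is an event $\Omega$ of probability at least $1-\delta$ on which $\widehat K=K$ and $|\widetilde\eta_k-\eta_k|\le\Delta_k/4$ for all $k$, and such that
\[
 \Pp\bigl(\Omega\cap\{|\widetilde\eta_k-\eta_k|>CyR_k\}\bigr)\le e^{-y}
 \qquad(1\le k\le K,\ y\ge1).
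\]
\end{theorem}
Taking $y=\log(K/\delta)$ controls all changes at once with probability $1-2\delta$. Theorems~\ref{thm:multiple} and~\ref{thm:refine} are proved in Appendix~\ref{app:multiple}.

\begin{remark}[Other candidate sets]
\label{rem:other}
The proofs use the nets only through \eqref{eq:kraft} and the existence of a candidate $(V,\ell)$ with $\ip{D_k}V\ge\kappa_k/2$. Any other finite family with these properties gives the same results with $\ell$ in place of $r_kp$. For $r$-sparse diagonal jumps, nets of $3^r$ points on each support give the condition $\cE_k\gtrsim r\log(ed/r)+\rho_k$. For fixed $\nu$, this sharpens the requirement $r\log(dn/\delta)$ of \citet{zhang2026}.

If the pilot list is omitted, second moments are needed only along the candidates. One can then replace $H_3(X)$ by $(1,X)^{\otimes3}$, replace $\kappa_k$ by the injective norm $\|D_k\|_\inj=\max_{|u|=1}D_k[u,u,u]$, and use the cubes of a $1/6$-net of the sphere at cost $3p$. Thus, for independent data with $\sup_{|u|=1}\E\ip{u}{(1,X_i)}^6\le\nu^2$, the condition $\Delta_k\|D_k\|_\inj^2\gtrsim\nu^2(p+\rho_k)$ gives both detection and localization at rate $\nu^2/\|D_k\|_\inj^2$.
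\end{remark}

\subsection{Matching lower bounds with bounded densities}
Both lower bounds come from one construction, given in Appendix~\ref{app:prior}.

\begin{proposition}[A bounded prior with odeco projection]
\label{prop:prior}
Let $d\ge3$ and $1\le r\le p$. There is a random function $g$ on $[-1,1]^d$ such that $|g|\le C$, $P_2g=0$, and $A(g)$ is odeco with rank at most $r$ and Frobenius norm one. For an independent copy $g'$,
\begin{equation}
 \E\exp\{\lambda\ip{g}{g'}_{L^2(\mu)}\}\le\exp(C\lambda^2/p^3)
 \qquad\text{whenever }|\lambda|\le c\,rp .
 \label{eq:overlap}
\end{equation}
\end{proposition}

Let $\cP(r,\kappa,\Delta)$ be the set of models, including those without a change, in which $1/2\le f_k\le3/2$, all segments have length at least $\Delta$, and all jumps are odeco with rank at most $r$ and norm $\kappa$. These models satisfy the assumptions of \citet{zhang2026} with $L=3/2$, and ours with $\nu^2=3/2$. In the next two theorems, $c_1$ is a small numerical constant and
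\[
 d\ge3,\qquad1\le r\le p,\qquad0<\kappa\le c_1,\qquad\Delta\in\{1,2,\ldots\},\qquad n\ge3\Delta .
\]

\begin{theorem}[Detection lower bound]
\label{thm:lower-detect}
Suppose $\Delta\kappa^2\le c_1\Psi(r,\log\frac{n}{\Delta\delta})$. If an estimator satisfies $\mu^{\otimes n}(\widehat K\ne0)\le\delta$, then $P(\widehat K=0)\ge1/2$ for some $P\in\cP(r,\kappa,\Delta)$ that has a change.
\end{theorem}

\begin{theorem}[Localization lower bound]
\label{thm:lower-local}
Let $R=\kappa^{-2}\{1+p^3/(\Delta\kappa^2)\}$ if $\Delta\kappa^2\le c_1rp$, and $R=\kappa^{-2}$ otherwise. For every $y\ge1$ and every estimator $\widehat\eta$, some $P\in\cP(r,\kappa,\Delta)$ with a single change $\eta$ satisfies
\[
 P\bigl(|\widehat\eta-\eta|\ge c\min\{\Delta,yR\}\bigr)\ge e^{-y}/4 .
\]
\end{theorem}

Keep $n/\Delta$ and the confidence level fixed. At $\Delta\kappa^2=c_1rp$, every estimator has worst-case error at least of order $\kappa^{-2}\min\{rp,p^2/r\}$. At $\Delta\kappa^2=Crp$, the estimator \eqref{eq:refine} has error of order $\kappa^{-2}$. The ratio is of order at least $d$, and it reaches $d^{3/2}$ at $r\asymp\sqrt d$.

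\section{Discussion and limitations}
\label{sec:discussion}

The rank nets have size exponential in $d$. If they are dropped, and an empty maximum is read as $-\infty$, each score involves at most $2(2n^2/\delta)^6$ candidates. The procedure then runs in time polynomial in $(n,d,1/\delta)$, though of high degree. The same proofs give detection under $\cE_k\ge C_1(\sqrt{p^3\rho_k}+\rho_k)$ and the second rate in \eqref{eq:Rk}. This detection condition is already optimal when $\sqrt{p\rho_k}\le r_k\le p$. At small rank, the conditional hardness results of \citet{tang2026} for a related problem suggest a computational gap. We do not prove one, and we report no numerical experiments.

The upper bounds assume independence and a known $\nu$. The lower bounds concern $\nu$ of constant order and odeco jumps, so $r\le p$. For larger ranks they still show that \eqref{eq:snr} is optimal when $\rho_k\le p$, but they do not locate the localization transition. Sharp constants remain open, as does the localization error inside the window $c_1rp<\Delta\kappa^2<Crp$.

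\appendix

\section{Proofs for the two-sample score}
\label{app:score}

\subsection{The rank nets}
We use the theorem of \citet{warren1968}: if $k\ge s$, then $k$ real polynomials of degree at most three in $s$ variables realize at most $(12ek/s)^s$ sign vectors in $\{-1,1\}^k$. Deriving a packing bound from a count of sign vectors is an argument of \citet{dudley1978}. See \citet{zhangkileel} for covering numbers of low-rank tensors at all scales.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\cN_r$ be a maximal set of unit tensors of rank at most $r$ with pairwise inner products below $1/2$. It is finite, and maximality gives the approximation property. Put $s=rp$ and $|\cN_r|=e^{ts}$, and suppose $t\ge8$.

Draw $k=\lceil5ts\rceil\le6ts$ independent standard Gaussian elements $G_i$ of $\Sym^3(\R^p)$. Two members of $\cN_r$ make an angle larger than $\pi/3$, so their sign vectors $(\operatorname{sign}\ip{G_i}V)_{i\le k}$ agree with probability at most $(2/3)^k$. Since $e^{2ts}(2/3)^k<1$, for some draw all members have distinct sign vectors without zeros. Each $\ip{G_i}{\sum_ja_j^{\otimes3}}$ is a cubic in the $s$ coordinates of $a_1,\ldots,a_r$. Warren's theorem gives $e^t\le72et$, which is false for $t\ge8$.
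\end{proof}

\subsection{The pilot list}
\begin{proof}[Proof of Lemma~\ref{lem:list}]
Put $s^2=48\nu^2B/m$. The hypothesis says that $s\le\kappa/2$. As $\kappa\le2\nu$, it also gives $m\ge B$. The errors $\xi_j=\widehat D_j-D$ are independent and centered. For unit $V$,
\[
 \E\ip{\xi_j}V^2\le\frac{2\nu^2}{\lfloor m/B\rfloor}\le\frac{s^2}{12},
 \qquad\text{hence}\qquad\E\|\xi_j\|_\F^2\le\frac{Ms^2}{12}.
\]
Inspect $j=1,\ldots,B$ in order. Let $U$ be the sum of the errors accepted so far, and accept $j$ if
\[
 |\ip{\xi_j}D|\le s\kappa,\qquad|\ip{\xi_j}U|\le s\|U\|_\F,\qquad\|\xi_j\|_\F^2\le s^2M .
\]
By Markov's inequality, acceptance has conditional probability at least $3/4$ given the past. By the Azuma--Hoeffding inequality, the final accepted set $S$ has $|S|\ge B/2$ with probability at least $1-e^{-B/8}\ge1-e^{-\rho}$.

After $i$ acceptances, $\|U\|_\F\le s(i+\sqrt{iM})$. This follows by induction, since at the $i$th acceptance
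\[
 \|U+\xi_j\|_\F^2\le(\|U\|_\F+s)^2+s^2M
 \le s^2\bigl\{(i+\sqrt{(i-1)M})^2+M\bigr\}\le s^2(i+\sqrt{iM})^2 .
\]
When $|S|\ge B/2$, the average $T=|S|^{-1}\sum_{j\in S}\widehat D_j$ therefore satisfies
\[
 \ip TD\ge\kappa^2-s\kappa\ge\frac{\kappa^2}2,\qquad
 \|T\|_\F\le\kappa+s+s\sqrt{2M/B}\le\kappa\Bigl(\frac32+10\sqrt{p^3/\cE}\Bigr).
\]
Take $V=T/\|T\|_\F$ and use $3+20t\le21\sqrt{1+t^2}$.
\end{proof}

\subsection{Clipped means}
Let $Y$ be a random variable with $\E Y^2\le v$. From $(|t|-\tau)_+\le t^2/(4\tau)$ we get $|\E[Y]_\tau-\E Y|\le v/(4\tau)$. Together with $e^z\le1+z+z^2$ for $|z|\le1$, this gives
\begin{equation}
 \E\exp(\pm[Y]_\tau/\tau)\le\exp\Bigl(\pm\frac{\E Y}{\tau}+\frac{5v}{4\tau^2}\Bigr).
 \label{eq:clip}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Condition on the pilot halves. Apply \eqref{eq:clip} with $v=\nu^2$ and $\tau=\nu^2/\eps_\ell$. By the Chernoff bound, each one-sided deviation of $\widehat\theta^\pm(V,\ell)$ from $\ip{A^\pm}V$ exceeds $3\eps_\ell$ with probability at most $\exp\{-\frac74m\eps_\ell^2/\nu^2\}\le e^{-\ell-\rho}$. By \eqref{eq:kraft}, with probability at least $1-8e^{-\rho}$,
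\begin{equation}
 |\widehat\theta^\pm(V,\ell)-\ip{A^\pm}V|\le3\eps_\ell\qquad\text{for all candidates.}
 \label{eq:good}
\end{equation}
Intersect this event with that of Lemma~\ref{lem:list} when the lemma applies.

If $\widehat S>0$, the maximizer has $3\eps_\ell<\widehat\gamma/4$. Since $\widehat\theta^\pm=\widehat b\pm\widehat\gamma/2$, this proves (i). Next, \eqref{eq:good} gives $\widehat S\ge\ip DV-18\eps_\ell$ for every candidate. Lemma~\ref{lem:net} then yields $\widehat S\ge\kappa/2-18\kappa\sqrt{(9rp+\rho)/\cE}$, which proves (ii). Under the hypothesis of (iii), Lemma~\ref{lem:list} applies because $B\le9\rho$, and
\[
 \widehat S\ge\frac{\kappa}{\sqrt{1+p^3/\cE}}
 \Bigl\{\frac1{21}-18\sqrt{10}\,\Bigl(\frac\rho\cE+\frac{p^3\rho}{\cE^2}\Bigr)^{1/2}\Bigr\}.
\]
The factor in braces is at least $1/42$ for large $C$.
\end{proof}

\section{Proofs for multiple changes and refinement}
\label{app:multiple}

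We first connect \eqref{eq:snr} with Proposition~\ref{prop:score}. Suppose $\eta_k$ satisfies \eqref{eq:snr}. Since $\Delta_k\le n/2$, we have $\rho_k\ge\log8$. Since $\kappa_k\le2\nu$, we have $\Delta_k\ge48$ for large $C_1$. If $\Delta_k/96\le m\le\Delta_k$, then
\[
 1\le\rho(m)\le7\rho_k,\qquad m\kappa_k^2/\nu^2\ge\cE_k/96 .
\]
If $\cE_k\ge C_1r_kp$, then $\cE_k\ge C_1(r_kp+\rho_k)/2$, and part (ii) of the proposition applies. Otherwise \eqref{eq:snr} forces $\cE_k\ge C_1(\sqrt{p^3\rho_k}+\rho_k)$, and part (iii) applies. Hence, on the event of the proposition, a score computed at such a scale from samples of $f_{k-1}$ and $f_k$ satisfies
\begin{equation}
 \widehat S\ge c\nu/\sqrt{R_k}>0 .
 \label{eq:power}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multiple}]
\emph{Step 1: the good event.} Let $\Omega_1$ be the event that Proposition~\ref{prop:score} holds for every window whose first and last thirds each lie within one segment. There are at most $n/(4m)$ windows at scale $m$, and the available scales sum to at most $n/6$. Thus
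\[
 \Pp(\Omega_1^c)\le\sum_m\frac n{4m}\cdot\frac{9m^2\delta}{2n^2}\le\frac{3\delta}{16}.
\]
On $\Omega_1$, a window that contains no change is inactive by part (i).

\emph{Step 2: a short active window.} Let $\eta_k$ satisfy \eqref{eq:snr}. Choose the dyadic $m$ with $48m\le\Delta_k<96m$, and the multiple $s$ of $4m$ with $s+4m\le\eta_k<s+8m$. The window $I_k=(s,s+12m]$ lies in $(\eta_{k-1},\eta_{k+1}]$. Its first third has law $f_{k-1}$ and its last third has law $f_k$. By \eqref{eq:power} it is active, and its length is at most $\Delta_k/4$.

\emph{Step 3: selection.} Either $I_k$ is kept, or it meets a kept window that is no longer than $I_k$. In both cases some kept window of length at most $\Delta_k/4$ lies within distance $\Delta_k/2$ of $\eta_k$. By Step~1 it contains a change, and the only change that close is $\eta_k$. Kept windows are disjoint, so no other one contains $\eta_k$.
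\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Condition on the odd observations, and suppose $\Omega_1$ occurs. The windows are now fixed. The gap $(e_k,s_{k+1}]$ lies in $(\eta_k,\eta_{k+1}]$ and covers at least half of it. Hence $\lfloor\Delta_k/8\rfloor\le m_k\le\Delta_k/2$. Proposition~\ref{prop:score} holds for all $K$ refinement scores, except with conditional probability at most
\[
 \sum_k\frac{9m_k^2\delta}{2n^2}\le\frac{9\delta}{8n^2}\sum_k\Delta_k^2\le\frac{9\delta}{16}.
\]
Let $\Omega$ be the intersection of this event with $\Omega_1$. Then $\Pp(\Omega)\ge1-\delta$, and the claims on $\widehat K$ and $\Delta_k/4$ follow from Theorem~\ref{thm:multiple}.

Now condition also on the even observations in the gaps, and suppose $\Omega$ occurs. The even observations inside the windows keep their original independent laws. Part (i) of the proposition gives $|\widehat b_k|\le\nu$. Thus $Q_{\widehat V_k}(X_i)-\widehat b_k$ has second moment at most $4\nu^2$, and its mean is at least $\widehat\gamma_k/4$ for $i>\eta_k$. By \eqref{eq:clip} and \eqref{eq:power}, each summand $Y_i$ in \eqref{eq:refine} with $i>\eta_k$ satisfies
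\[
 \E e^{-Y_i/\tau_k}\le\exp\Bigl(-\frac{\widehat\gamma_k}{4\tau_k}+\frac{5\nu^2}{\tau_k^2}\Bigr)=e^{-\beta},
 \qquad\beta=\frac{\widehat\gamma_k^2}{320\nu^2}\ge\frac c{R_k}.
\]
Let $T_j$ be the sum of the first $j$ such summands. Then $\exp(j\beta-T_j/\tau_k)$ is a nonnegative supermartingale started at one. If $\widetilde\eta_k\ge\eta_k+2h$ for an integer $h\ge1$, then $T_j\le0$ for some $j\ge h$. By the maximal inequality, this has probability at most $e^{-h\beta}$. The left side is treated in the same way, with time and sign reversed. Take $h=\lceil(y+1)/\beta\rceil$ and use $R_k\ge1/4$.
\end{proof}

\section{Construction of the bounded prior}
\label{app:prior}

Replacing $r$ by $\min\{r,d-1\}\ge r/2$, we assume $r\le d-1$. Tensors in this appendix are indexed by $\{1,\ldots,d\}^3$ and are extended by zero when viewed in $\Sym^3(\R^p)$.

\subsection{Second-order concentration}
Give $\SO(d)$ its Haar probability measure and the Riemannian metric induced by the Frobenius norm. The unit-speed geodesics through $O$ are $e^{t\Theta}O$, with $\Theta$ skew-symmetric and $\|\Theta\|_\F=1$. For $d\ge3$, the logarithmic Sobolev inequality $\operatorname{Ent}(\varphi^2)\le2\sigma^2\E|\nabla\varphi|^2$ holds with $\sigma^2=C/d$ \citep[Chapter~5]{meckes2019}. It has two standard consequences \citep{bobkov1999,aida1994}. For smooth $F$, $1$-Lipschitz $u$, and $0\le t<1/(2\sigma^2)$,
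\begin{equation}
 \E e^{F-\E F}\le\E e^{\sigma^2|\nabla F|^2},
 \qquad
 \E e^{tu^2}\le\exp\Bigl(\frac{t\,\E u^2}{1-2\sigma^2t}\Bigr).
 \label{eq:lsi}
\end{equation}
We combine them as \citet{bobkov2017} do on the sphere.

\begin{lemma}[Small gradient and small Hessian]
\label{lem:second}
Let $F$ be smooth on $\SO(d)$, with $\E F=0$ and $\E|\nabla F|^2\le C/d^2$. Suppose its second derivative along every unit-speed geodesic is at most $C/r$ in absolute value. Then $\E e^{\lambda F}\le\exp(C'\lambda^2/d^3)$ for $|\lambda|\le c\,rd$.
\end{lemma}
\begin{proof}
The function $|\nabla F|$ is $\beta$-Lipschitz with $\beta=C/r$. Apply the first inequality in \eqref{eq:lsi} to $\lambda F$, and the second to $u=|\nabla F|/\beta$ with $t=\sigma^2\lambda^2\beta^2$. For $|\lambda|\le1/(2\sigma^2\beta)$, the result is $\E e^{\lambda F}\le\exp(2\sigma^2\lambda^2\E|\nabla F|^2)$.
\end{proof}

\subsection{Bounded lifting of a cubic}
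On either $[-1,1]^d$ or $\{-1,1\}^d$ with the uniform law, let $\cQ$ be the space of polynomials of degree at most three, and let $P$ be the orthogonal projection onto it.

\begin{lemma}[Lifting]
\label{lem:lift}
There is a numerical $a_0\in(0,1)$ with the following property. For $Q\in\cQ$ with $\|Q\|_2<a_0$, exactly one $W\in\cQ$ with $\|W\|_2\le2a_0$ solves $P\sin W=Q$. It depends smoothly on $Q$, and
\[
 \|W\|_2\le2\|Q\|_2,\qquad\|\sin W-Q\|_2\le C\|Q\|_2^3 .
\]
The operator $J_WZ=P(Z\cos W)$ on $\cQ$ is self-adjoint, and $\|J_W^{-1}\|\le2$.
\end{lemma}
\begin{proof}
For $\|W\|_2\le2a_0$ and $a_0$ small, \eqref{eq:hyper} gives
$\|(I-J_W)Z\|_2\le\frac12\|W\|_6^2\|Z\|_6\le\frac12\|Z\|_2$.
The map $W\mapsto Q+W-P\sin W$ has derivative $I-J_W$ and sends $0$ to $Q$. It is therefore a $\frac12$-contraction of the ball of radius $2a_0$ into itself. Its fixed point obeys $\|W\|_2\le\|Q\|_2+\|W\|_2/2$, and smoothness follows from the inverse function theorem. Finally, $\sin W-Q=(I-P)(\sin W-W)$ has norm at most $\|W\|_6^3/6$.
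\end{proof}

\subsection{Random odeco tensors}
For $O\in\SO(d)$ with columns $u_1,\ldots,u_d$, let
\[
 V_O=r^{-1/2}\sum_{k\le r}u_k^{\otimes3}.
\]
Write $T=T^\circ+T^\bullet$, where $T^\circ$ keeps the entries with three distinct indices. Define the flattening norm $\|T\|_\fl=\sup_{|v|=1}\|T[v,\cdot,\cdot]\|_\F$. Orthonormality gives $\|V_O\|_\F=1$ and $\|V_O\|_\fl=r^{-1/2}$.

Multiplying $T_{ijk}$ by $\mathbf 1\{i=j\}$ does not increase $\|T\|_\fl$, because the result is the average of $\xi_i\xi_jT_{ijk}$ over uniform signs $\xi$. The same holds for the other two pairs of indices. The indicator of distinct indices is $(1-\mathbf 1\{i=j\})(1-\mathbf 1\{j=k\})(1-\mathbf 1\{i=k\})$, so
\begin{equation}
 \|V_O^\circ\|_\fl\le8r^{-1/2},\qquad\|V_O^\bullet\|_\fl\le9r^{-1/2}.
 \label{eq:flat}
\end{equation}

Dots will denote derivatives along a unit-speed geodesic $e^{t\Theta}O$. The tensor $\dot V$ is a sum of three index permutations of $r^{-1/2}\sum_k\Theta u_k\otimes u_k\otimes u_k$. Hence $\|\dot V\|_\F^2\le9r^{-1}\sum_{k\le r}|\Theta u_k|^2$. As $\Theta$ runs over an orthonormal basis of the skew-symmetric matrices, $\sum_\Theta|\Theta u_k|^2=(d-1)/2$. Therefore
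\begin{equation}
 \|\dot V\|_\F^2\le9/r,\qquad\sum_\Theta\|\dot V\|_\F^2\le9d/2 .
 \label{eq:vdot}
\end{equation}
For symmetric $T$ we also have
\begin{equation}
 |\ip{\ddot V}T|
 =r^{-1/2}\Bigl|\sum_{k\le r}\bigl\{6T[\Theta u_k,\Theta u_k,u_k]+3T[\Theta^2u_k,u_k,u_k]\bigr\}\Bigr|
 \le9r^{-1/2}\|T\|_\fl .
 \label{eq:vddot}
\end{equation}
For the first sum, use $\sum_k|\Theta u_k|^2\le1$. For the second, write $-\Theta^2=\sum_is_iw_iw_i^\top$ with unit $w_i$, $s_i\ge0$ and $\sum_is_i=1$. Then $\sum_kT[\Theta^2u_k,u_k,u_k]$ equals $-\sum_is_i\ip{T[w_i,\cdot,\cdot]}{\sum_k\ip{w_i}{u_k}u_ku_k^\top}$, and each matrix on the right of these inner products has Frobenius norm at most one.

\subsection{Definition of the perturbation}
For symmetric $T$, put $q_T(x)=\sqrt6\sum_{i<j<k}T_{ijk}x_ix_jx_k$. On $\{-1,1\}^d$ its $L^2$ norm is $\|T^\circ\|_\F$. On $[-1,1]^d$ we have $Q_{T^\circ}=3^{3/2}q_T$. Let $a\in(0,a_0)$ be a numerical constant, to be fixed in Lemma~\ref{lem:seminorm}.

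On $\{-1,1\}^d$, let $W_O$ be the solution of $P\sin W_O=a\,q_{V_O}$ from Lemma~\ref{lem:lift}. Expand $\sin W_O=\sum_Sc_S(O)x_S$, where $x_S=\prod_{j\in S}x_j$. Then $c_S=0$ for $|S|\le2$, and $\sum_Sc_S^2\le1$. Define
\[
 g_O^\circ(x)=3^{3/2}a^{-1}\sum_Sc_S(O)x_S,\qquad x\in[-1,1]^d .
\]
A multilinear polynomial attains its extrema at vertices, so $|g_O^\circ|\le3^{3/2}/a$. Each $x_S$ is a multiple of a Legendre basis function of degree $|S|$, so $P_3g_O^\circ=Q_{V_O^\circ}$.

On $[-1,1]^d$, let $W_O^\bullet$ be the solution of $P\sin W_O^\bullet=aQ_{V_O^\bullet}$. Set $g_O=g_O^\circ+a^{-1}\sin W_O^\bullet$. Then
\begin{equation}
 |g_O|\le7/a,\qquad P_3g_O=Q_{V_O},\qquad
 \|g_O-g_O^\circ-Q_{V_O^\bullet}\|_{L^2(\mu)}\le C\|V_O^\bullet\|_\F^3 .
 \label{eq:gO}
\end{equation}
Every basis function in $Q_{V_O^\bullet}$ has a factor $\phi_2$ or $\phi_3$, so it is orthogonal to all multilinear polynomials. The inner product of $g_O^\circ+Q_{V_O^\bullet}$ and $g_{O'}^\circ+Q_{V_{O'}^\bullet}$ is therefore
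\begin{equation}
 F(O,O')=27a^{-2}F^\circ+F^\bullet,\qquad
 F^\circ=\sum_S3^{-|S|}c_S(O)c_S(O'),\qquad
 F^\bullet=\ip{V_O}{V_{O'}^\bullet}.
 \label{eq:F}
\end{equation}

\subsection{A directional seminorm}
To apply Lemma~\ref{lem:second} to $F$, we need the lifting to preserve the bound $r^{-1/2}$ in \eqref{eq:flat}. In this subsection all functions are on $\{-1,1\}^d$. Let $\partial_jh$ be half the difference between the values of $h$ at $x_j=1$ and at $x_j=-1$. Define
\[
 \partial_v=\sum_jv_j\partial_j,\qquad N(h)=\sup_{|v|=1}\|\partial_vh\|_2 .
\]
The operator $\partial_v$ lowers homogeneous degree by exactly one. Hence discarding homogeneous components of $h$ cannot increase $N(h)$. Direct expansion gives $N(q_T)=\sqrt3\,\|T^\circ\|_\fl$.

\begin{lemma}[The lifting keeps the seminorm small]
\label{lem:seminorm}
If $a$ is small enough, then for all $W=W_O$ and $W'=W_{O'}$, the polynomial $Z=J_W^{-1}P(\sin W'\cos W)$ satisfies $\|Z\|_2\le2$ and $N(Z)\le Cr^{-1/2}$.
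\end{lemma}
\begin{proof}
The first bound follows from $\|J_W^{-1}\|\le2$. Below, $v$ is a unit vector and the constants do not depend on $a$. For $Y,Y'\in\cQ$ we have $\|\partial_jY\|_2\le N(Y)$ and $\sum_j\|\partial_jY'\|_2^2\le3\|Y'\|_2^2$. By H\"older's inequality, \eqref{eq:hyper} and Cauchy--Schwarz,
\begin{equation}
 \sum_j|v_j|\,\|\partial_jY\,\partial_jY'\|_4\le CN(Y)\|Y'\|_2 .
 \label{eq:cross}
\end{equation}
If $|\varphi''|\le1$, Taylor's formula gives $|\partial_j\varphi(W)-\varphi'(W)\partial_jW|\le(\partial_jW)^2$ pointwise. Since $\|W\|_2\le2a$, \eqref{eq:cross} yields
\begin{equation}
 \|\partial_v\varphi(W)-\varphi'(W)\partial_vW\|_4\le CaN(W).
 \label{eq:chain}
\end{equation}

First take $\varphi(w)=w-\sin w$, so that $|\varphi'(w)|\le|w|$. Then
$\|\varphi'(W)\partial_vW\|_2\le\|W\|_4\|\partial_vW\|_4\le CaN(W)$.
The identity $W=aq_{V_O}+P\varphi(W)$ gives $N(W)\le aN(q_{V_O})+CaN(W)$. For small $a$, \eqref{eq:flat} now shows that $N(W)\le Cr^{-1/2}$, and likewise for $W'$. Applying \eqref{eq:chain} to the sine and cosine gives
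\begin{equation}
 \|\partial_v\cos W\|_4+\|\partial_v\sin W'\|_4\le Cr^{-1/2}.
 \label{eq:trig}
\end{equation}

Next use the product rule $\partial_j(hk)=h\,\partial_jk+k\,\partial_jh-2x_j\,\partial_jh\,\partial_jk$. Its last term is controlled by \eqref{eq:cross}, because $|\partial_j\cos W|\le|\partial_jW|$ and $|\partial_j\sin W'|\le|\partial_jW'|$. With \eqref{eq:trig}, we obtain $N(\sin W'\cos W)\le Cr^{-1/2}$ and
\begin{align*}
 \|\partial_v\{(1-\cos W)Z\}\|_2
 &\le\|W\|_4\|\partial_vZ\|_4+\|Z\|_4\|\partial_v\cos W\|_4+CN(W)\|Z\|_2\\
 &\le CaN(Z)+Cr^{-1/2}.
\end{align*}
Finally, $Z=P(\sin W'\cos W)+P\{(1-\cos W)Z\}$. Thus $N(Z)\le Cr^{-1/2}+CaN(Z)$, and it suffices to take $Ca\le1/2$.
\end{proof}
From now on $a$ is fixed and is absorbed into the constants.

\subsection{The overlap bound}
\begin{lemma}[Mean, gradient and Hessian of the overlap]
\label{lem:overlap}
For every $O'$, the function $F(\cdot,O')$ satisfies the hypotheses of Lemma~\ref{lem:second}, with constants independent of $O'$.
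\end{lemma}
\begin{proof}
\emph{Step 1: symmetry.} For a signed permutation matrix $\Pi$, let $\iota_\Pi(O)$ be $\Pi O$, with its last column negated if $\det\Pi=-1$. This is a measure-preserving isometry of $\SO(d)$. Since $r\le d-1$, it sends $u_k$ to $\Pi u_k$ for $k\le r$. Uniqueness in Lemma~\ref{lem:lift} gives
\begin{equation}
 W_{\iota_\Pi(O)}(x)=W_O(\Pi^\top x).
 \label{eq:equiv}
\end{equation}
For $\Pi=-I$, the tensor $V_O$ changes sign. By uniqueness $W_O$ does too, and hence so does $F$. Thus $\E F=0$.

\emph{Step 2: the gradient.} Differentiating $P\sin W=aq_V$ gives $J_W\dot W=aq_{\dot V}$, so $\|\dot W\|_2\le2\|\dot V\|_\F$. By Parseval's identity and \eqref{eq:vdot},
\[
 \sum_S|\nabla c_S|^2=\sum_\Theta\|\dot W\cos W\|_2^2\le Cd .
\]
For $\Pi=\operatorname{diag}(\xi)$, \eqref{eq:equiv} says that $c_S\circ\iota_\Pi=\xi_Sc_S$. Hence $\E\ip{\nabla c_S}{\nabla c_{S'}}=0$ when $S\ne S'$. Permutations show that $\E|\nabla c_S|^2$ depends only on $|S|$, so it is at most $Cd/\binom d{|S|}$. Therefore
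\[
 \E|\nabla F^\circ|^2=\sum_{|S|\ge3}9^{-|S|}c_S(O')^2\,\E|\nabla c_S|^2
 \le\max_{3\le k\le d}\frac{Cd}{9^k\binom dk}\le\frac C{d^2}.
\]
The last step uses $\binom dk\ge\binom d3$ for $3\le k\le d-3$, and $9^k\ge cd^3$ for $k\ge d-2$.

For $F^\bullet$, put $T=V_{O'}^\bullet$. Its partial trace $t_j=\sum_iT_{iij}$ equals that of $V_{O'}$, which is the unit vector $r^{-1/2}\sum_{k\le r}u_k'$. The Riemannian gradient is a projection of the Euclidean one, and each $u_k$ is uniform on the sphere. Hence
\[
 \E|\nabla F^\bullet|^2\le9\,\E|T[u_1,u_1,\cdot]|^2
 =\frac{9(2\|T\|_\F^2+|t|^2)}{d(d+2)}\le\frac{27}{d^2}.
\]

\emph{Step 3: the Hessian.} By \eqref{eq:flat} and \eqref{eq:vddot}, $|\ddot F^\bullet|\le81/r$. For $F^\circ$, let $\xi$ have independent sign coordinates with mean $1/3$. By \eqref{eq:equiv},
\[
 F^\circ=\E_\xi\ip{\sin W_O}{\sin W_{\iota_{\operatorname{diag}(\xi)}(O')}},
\]
with the inner product taken on $\{-1,1\}^d$. So it suffices to bound the second derivative of $\ip{\sin W}{\sin W'}$, where $W=W_O$ moves and $W'$ is any fixed member of the family.

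Differentiating $P\sin W=aq_V$ twice gives $J_W\ddot W=aq_{\ddot V}+P(\dot W^2\sin W)$. Let $Z$ be as in Lemma~\ref{lem:seminorm}. Since $J_W$ is self-adjoint,
\begin{align*}
 \frac{d^2}{dt^2}\ip{\sin W}{\sin W'}
 &=\ip{\ddot W}{J_WZ}-\ip{\dot W^2\sin W}{\sin W'}\\
 &=a\ip{q_{\ddot V}}Z+\ip{\dot W^2\sin W}{Z-\sin W'}.
\end{align*}
The second term is at most $3\|\dot W\|_4^2\le C/r$ in absolute value, by \eqref{eq:hyper} and \eqref{eq:vdot}. For the first, write the homogeneous cubic part of $Z$ as $q_T$ with $T=T^\circ$ symmetric. Then $\ip{q_{\ddot V}}Z=\ip{\ddot V}T$ and $\|T\|_\fl\le N(Z)\le Cr^{-1/2}$. By \eqref{eq:vddot}, this term is also at most $C/r$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
The law of $(u_1,\ldots,u_r)$ is invariant under a sign change of any one column. The cross terms in $\E\|V_O^\bullet\|_\F^2$ therefore vanish, and
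\[
 \E\|V_O^\bullet\|_\F^2=\E\|(u_1^{\otimes3})^\bullet\|_\F^2\le3\sum_i\E u_{1i}^4=\frac9{d+2}.
\]
So $\cG=\{O:\|V_O^\bullet\|_\F^2\le18/d\}$ has probability at least $1/2$. Let $g=\zeta g_O$, where $O$ is Haar distributed conditionally on $\cG$ and $\zeta$ is an independent uniform sign. By \eqref{eq:gO}, $g$ is bounded, $P_2g=0$, and $A(g)=\zeta V_O$.

For $O,O'\in\cG$, \eqref{eq:gO} and \eqref{eq:F} give $|\ip{g_O}{g_{O'}}-F(O,O')|\le\eps:=Cd^{-3/2}$. Average over the signs and use $\cosh(s+t)\le(\cosh2s+\cosh2t)/2$. As $\cosh-1$ is nonnegative, removing the conditioning costs a factor of at most four. Thus
\[
 \E e^{\lambda\ip g{g'}}-1\le2\,\E\{\cosh(2\lambda F)-1\}+2\{\cosh(2\lambda\eps)-1\},
\]
where $O$ and $O'$ on the right are independent and Haar distributed. By Lemmas~\ref{lem:second} and~\ref{lem:overlap}, for $|\lambda|\le c\,rd$ the right side is at most $4(e^{C\lambda^2/d^3}-1)\le e^{4C\lambda^2/d^3}-1$.
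\end{proof}

\section{Proofs of the minimax lower bounds}
\label{app:lower}

Take $g$ from Proposition~\ref{prop:prior}. For $\kappa\le c_1$, the function $1+\kappa g$ is a density with values in $[1/2,3/2]$. Its jump from the uniform density is $\kappa A(g)$. Let $P^{(m)}$ be the law of $m$ observations that are i.i.d.\ with this density given $g$. Then
\begin{equation}
 1+\chi^2(P^{(m)}\|\mu^{\otimes m})=\E(1+\kappa^2\ip g{g'})^m\le\E e^{m\kappa^2\ip g{g'}}.
 \label{eq:chi}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower-detect}]
Put $\lambda=\Delta\kappa^2$ and $\rho=\log\{n/(\Delta\delta)\}$. Either $\lambda\le2c_1\rho$, or $\lambda\le2c_1\min\{rp,\sqrt{p^3\rho}\}$. Use $|\ip g{g'}|\le C$ in the first case and \eqref{eq:overlap} in the second. For small $c_1$, both give
\[
 \chi^2(P^{(\Delta)}\|\mu^{\otimes\Delta})\le e^{\rho/48}-1\le e^\rho/48,
\]
where the last step is Bernoulli's inequality.

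Let $J=\lfloor n/\Delta\rfloor-1\ge n/(3\Delta)$, and draw $j$ uniformly from $\{1,\ldots,J\}$. Give the block $((j-1)\Delta,j\Delta]$ the density $1+\kappa g$, and leave all other observations uniform. Every such model lies in $\cP(r,\kappa,\Delta)$ and has a change. Let $\overline P$ be their mixture. Under $\mu^{\otimes n}$ the $J$ block likelihood ratios are independent with mean one, so
\[
 \chi^2(\overline P\|\mu^{\otimes n})\le\frac{e^\rho}{48J}\le\frac1{16\delta}.
\]
By Cauchy--Schwarz, $\overline P(\widehat K\ne0)\le\delta+\{\delta\chi^2(\overline P\|\mu^{\otimes n})\}^{1/2}\le1/2$. The same bound holds for some component of the mixture.
\end{proof}

In the middle regime of Table~\ref{tab:rates}, the two hypotheses compared below are both far from $\mu^{\otimes n}$. We control their mutual divergence by convexity in the sample size. A similar use of convexity, in the signal strength, appears in the all-or-nothing analysis of \citet{nilesweed2020}.

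\begin{proof}[Proof of Theorem~\ref{thm:lower-local}]
For an integer $1\le h\le\Delta$, let
\[
 \overline P_0=P^{(\Delta)}\otimes\mu^{\otimes(n-\Delta)},\qquad
 \overline P_1=P^{(\Delta+h)}\otimes\mu^{\otimes(n-\Delta-h)} .
\]
These are mixtures of one-change models in $\cP(r,\kappa,\Delta)$, with the change at $\Delta$ and at $\Delta+h$ respectively. Put $\cK(m)=\KL(P^{(m)}\|\mu^{\otimes m})$. Since $P^{(\Delta)}$ is a marginal of $P^{(\Delta+h)}$,
\[
 \KL(\overline P_1\|\overline P_0)=\cK(\Delta+h)-\cK(\Delta).
\]
By the chain rule, $\cK(m+1)-\cK(m)$ is the expected divergence from $\mu$ of the conditional law of $X_{m+1}$ given $X_1,\ldots,X_m$. Dropping $X_1$ from the conditioning cannot increase this quantity, by convexity of $\KL$. By exchangeability the result is $\cK(m)-\cK(m-1)$. So $\cK$ has nondecreasing increments.

Suppose $\Delta\kappa^2\le c_1rp$. Then $\Delta\kappa^2\le p^3$, so $R\le2p^3/(\Delta\kappa^4)$. Using $\KL\le\log(1+\chi^2)$, \eqref{eq:chi} and \eqref{eq:overlap},
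\[
 \KL(\overline P_1\|\overline P_0)\le\frac h\Delta\{\cK(2\Delta)-\cK(\Delta)\}
 \le\frac h\Delta\cdot\frac{C(2\Delta\kappa^2)^2}{p^3}\le\frac{C'h}R .
\]
If instead $\Delta\kappa^2>c_1rp$, replace the prior by one fixed realization of $g$. Then $\KL(\overline P_1\|\overline P_0)\le h\kappa^2\|g\|_2^2\le C'h/R$, after enlarging $C'$ if needed.

Take $h=\min\{\Delta,\lfloor yR/C'\rfloor\}$. For small $c_1$ we have $R\ge\kappa^{-2}\ge C'$, so $h\ge1$ and $h\ge c\min\{\Delta,yR\}$. The divergence is at most $y$. The Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov2009} states that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$. Apply it to the test that chooses the location nearer to $\widehat\eta$. Under one of the two mixtures, and hence under one of its components, $|\widehat\eta-\eta|\ge h/2$ with probability at least $e^{-y}/4$.
\end{proof}

\end{document}
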